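# Self-adaptive evolution strategies with many offspring: a speed limit and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the convergence rate of the self-adaptive $(1,\lambda)$-evolution strategy with Gaussian mutations, in fixed dimension $d$, as $\lambda\to\infty$. Let $\eta$ be the random factor applied to the step length. When $E[\eta^{-d}|\ln\eta|]$ is finite, no objective function and no population size gives a rate better than $E[\eta^{-d}\ln\eta]/E[\eta^{-d}]$. This bound is the exact limit on spheres, on ellipsoids and on other homogeneous convex problems. For the standard lognormal rule it equals $-d\tau^2$. When $\eta$ has a Gamma distribution of shape $\alpha$, a phase transition occurs: the rate is bounded for $\alpha>d$, equivalent to $-\ln\lambda/(3d)$ for $\alpha=d$, and equivalent to $-\ln\lambda/(d+\alpha)$ for $\alpha<d$. In the last case we also find the constant term, in which the objective function appears only through a relative entropy. A suitable law of $\eta$, independent of $\lambda$ and $d$, attains the optimal speed-up $(\ln\lambda)/d$.

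*Keywords:* Evolution strategies; Self-adaptation; Convergence rates; Markov chains

## 1. Introduction

Convergence rates of self-adaptive evolution strategies (ES) are integrals with respect to a stationary distribution that is almost never known. This description goes back to Bienvenüe and François [4], who also solved one example. In one dimension, with Bernoulli mutations and infinitely many offspring, they found the rate $-\ln 2$ and a uniform stationary distribution. They raised the issue of how much such results depend on the mutation laws. From experiments with Gamma distributions, they also argued that the mean of the step length factor cannot decide convergence.

Later work has mostly concerned the existence of the rate. Auger [1] established it for the self-adaptive strategy on the one-dimensional sphere, and the method was extended to other strategies and functions in [2,12]. Gissler [6] recently determined the sign of the rate on ellipsoids, for a derandomized step length rule with small learning rates. Explicit formulas for self-adaptation rely on the approximations of progress rate theory [3,9].

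The effect of the number $\lambda$ of offspring matters in parallel computing, where time is counted in generations. A $(1,\lambda)$-ES cannot decrease the logarithm of its distance to the optimum by more than about $(\ln\lambda)/d$ per generation [5,11]. Large populations were studied in [7] for idealized strategies that know this distance. Closest to our subject, Teytaud and Teytaud [10] observed that a strategy cannot converge faster than its step length shrinks. They deduced that self-adaptation has a bounded speed-up when a fixed fraction of the offspring is recombined. For a single parent that argument gives no constant bound, because the smallest of $\lambda$ lognormal factors tends to zero.

This paper asks for the counterpart of the rate $-\ln2$ of [4] when mutations are Gaussian and the dimension is arbitrary. In other words, which self-adaptation rules can exploit a large population, and by exactly how much? Section 2 proves a speed limit that holds for every objective function. Section 3 establishes stability on convex problems, with estimates uniform in $\lambda$. Section 4 shows that the speed limit is sharp and deduces a convergence criterion. Section 5 describes the phase transition through which the limit disappears.

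## 2. The self-adaptive $(1,\lambda)$-evolution strategy and its speed limit

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, let $\eta>0$ be an independent variable of law $\nu$, and put $Y=\eta\xi$. Let $f:\mathbb R^d\to\mathbb R$ be measurable and $\lambda\ge2$. Each generation draws $\lambda$ independent copies $(\eta^\ell,\xi^\ell,Y^\ell)$. The label $\star$ is the first one that minimizes $f(X_n+\sigma_nY^\ell)$, and

$$X_{n+1}=X_n+\sigma_nY^\star,\qquad \sigma_{n+1}=\sigma_n\eta^\star .$$

The initial values $X_0\in\mathbb R^d$ and $\sigma_0>0$ are arbitrary. We write $S=\|Y^\star\|$ and $L=\ln\lambda$, and $\ln^\pm$ for the positive and negative parts of $\ln$. Positive constants $c,C$ never depend on $\lambda$ or on the current state.

The vector $Y$ has density $g(\|y\|)$, where

$$g(s)=(2\pi)^{-d/2}\int t^{-d}e^{-s^2/2t^2}\,\nu(dt).$$

This function is positive, continuous and decreasing on $(0,\infty)$, and $g(s)\le Cs^{-d}$. By Bayes' formula, the law of $\eta$ given $Y=y$ depends only on $s=\|y\|$. It is

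$$Q_s(dt)=\frac{t^{-d}e^{-s^2/2t^2}}{(2\pi)^{d/2}g(s)}\,\nu(dt),\qquad\text{and we set}\quad m(s)=\int\ln t\;Q_s(dt).$$

Consider the condition

**(S)** $E[\eta^{-d}|\ln\eta|]<\infty$.

Under (S), these definitions extend to $s=0$, the function $m$ is continuous on $[0,\infty)$, and we define

$$\kappa_\infty=m(0)=\frac{E[\eta^{-d}\ln\eta]}{E[\eta^{-d}]}.$$

**Lemma 2.1.** *The following hold conditionally on the past, for every $f$ and every $x^*\in\mathbb R^d$.*

*(a) Given $Y^1,\dots,Y^\lambda$, the factor $\eta^\star$ has law $Q_S$.*

*(b) The family $Q_s$ is stochastically nondecreasing in $s$. Unless $\eta$ is constant, $m$ is strictly increasing.*

*(c) For $\delta>0$, each of the events $\|X_{n+1}-x^*\|\le\delta\sigma_{n+1}$ and $\|X_{n+1}-x^*\|\le\delta\|X_n-x^*\|$ has probability at most $C\lambda\delta^d$.*

**Proof.** The pairs $(\eta^\ell,Y^\ell)$ are independent, and $\star$ is a function of the $Y^\ell$. This gives (a). For $s'>s$, the ratio $dQ_{s'}/dQ_s$ is strictly increasing in $t$, which gives (b).

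For (c), put $z=(X_n-x^*)/\sigma_n$ and take a union bound over the offspring. The first event requires $\|z/\eta^\ell+\xi^\ell\|\le\delta$ for some $\ell$, and $\xi^\ell$ has a bounded density. For the second we may assume $z\ne0$ and $\delta\le1/2$. Some $Y^\ell$ must then lie in the ball of center $-z$ and radius $\delta\|z\|$, where its density is at most $C\|z\|^{-d}$. □

**Theorem 2.1.** *Assume (S). For every $f$, every $\lambda$ and every $x^*$,*

$$\liminf_{n\to\infty}\frac1n\ln\|X_n-x^*\|\ge\kappa_\infty\quad a.s.$$

**Proof.** By Lemma 2.1(a), we may generate $\eta^\star$ after selection, by evaluating the quantile function of $Q_S$ at a new uniform variable. By (b), the result is at least the corresponding quantile of $Q_0$. Thus $\ln(\sigma_n/\sigma_0)$ dominates a sum of $n$ i.i.d. variables of mean $\kappa_\infty$, and $\liminf n^{-1}\ln\sigma_n\ge\kappa_\infty$. For each $\varepsilon>0$, part (c) and the Borel–Cantelli lemma give $\|X_n-x^*\|>e^{-\varepsilon n}\sigma_n$ for all large $n$. □

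**Comments.** If $\ln\eta$ has law $\mathcal N(0,\tau^2)$, then its law under $Q_0$ is $\mathcal N(-d\tau^2,\tau^2)$, so that $\kappa_\infty=-d\tau^2$. With the usual choice $\tau=1/\sqrt{2d}$, the distance to the optimum cannot decay faster than $e^{-n/2+o(n)}$. A large population does contain very small factors. Selection cannot single them out, because it sees only the products $\eta\xi$.

## 3. Stability in convex problems

From now on, $f$ is a strictly increasing function of $N$, where $N$ is convex, positively homogeneous of degree one, and positive outside the origin. This covers the sphere, all positive definite quadratic forms, all norms, and the asymmetric function of [4, Section 3]. We normalize $N$ so that $\|x\|\le N(x)\le M\|x\|$. Let $v$ be the volume of $\{N\le1\}$, and $v_0$ that of the Euclidean unit ball. Our standing assumption is the following.

**(H)** $E|\ln\eta|<\infty$, $P(\eta>1)>0$, and the law of $\ln\eta$ has a nonincreasing density on some half-line $(\ln t_0,\infty)$.

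This density may be zero, so bounded factors are allowed, as well as lognormal and Gamma factors.

As in [4], $Z_n=X_n/\sigma_n$ is a Markov chain. One step from $z$ leads to $Z'=(z+Y^\star)/\eta^\star$, and we write $P_z,E_z$ for this step. Put

$$\rho=N(z+Y^\star),\qquad F_z(r)=P(N(z+Y)\le r).$$

Then $N(Z')=\rho/\eta^\star$ and $P_z(\rho>r)=(1-F_z(r))^\lambda$. Moreover,

$$\big|S-\|z\|\big|\le\rho\le N(z)+N(Y^1),\tag{1}$$

$$vr^dg(\|z\|+r)\le F_z(r)\le vr^dg(\|z\|-r),\tag{2}$$

where the last inequality requires $r<\|z\|$.

Let $W=\ln^+N$ and $H=|\ln\eta|+\ln(1+N(Y))$. The variable $H$ is integrable, and

$$\Delta:=W(Z')-W(z)\le H^\star .$$

Summing over the possible labels of the winner gives

$$E_z[1+H^\star;\,\rho>r]\le C\lambda e^{-(\lambda-1)F_z(r)}.\tag{3}$$

We call an event *negligible* if the expectation of $1+H^\star$ on it decays faster than every power of $\lambda$, uniformly over the states $z$ under consideration.

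In the next statement and afterwards, $P$ and $E$ refer to a step $Z\to Z'$ of the stationary chain.

**Theorem 3.1.** *There exist $\lambda_0$ and $R>1$ such that, for $\lambda\ge\lambda_0$, the chain $(Z_n)$ is positive Harris-recurrent and, from every initial state,*

$$\frac1n\ln\|X_n\|\to\kappa_\lambda=E[\ln\eta^\star]=E[m(S)]\quad a.s.$$

*With $G=\{N\le R\}$ and $\varepsilon_\lambda=E[W(Z');Z\in G]$, we have*

$$P(Z\notin G)\le C\varepsilon_\lambda,\qquad -C\varepsilon_\lambda L\le\kappa_\lambda-E[\ln\eta^\star;Z\in G]\le C\varepsilon_\lambda.\tag{4}$$

**Proof.** *Drift.* Choose $k>0$ and $t_2>t_1>e^k$ with $P(t_1\le\eta\le t_2)>0$. Then $g(s)\ge ce^{-s^2/2t_1^2}$. For $s\ge1$ and $t\le e^k$, we have $e^{-s^2/2t^2}\le e^{-1/2t^2}e^{-(s^2-1)/2e^{2k}}$. Hence $\int(k-\ln t)^+Q_s(dt)\to0$ as $s\to\infty$. Choose $s_0$ so that this integral is at most $k/4$ for $s\ge s_0$, and take $R=\max(e^k,2Ms_0)$.

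Let $z\notin G$ and $\mathcal A=\{\rho\le N(z)-Ms_0\}$. Every vector $y=-2Ms_0z/N(z)+y'$ with $N(y')\le Ms_0$ satisfies $N(z+y)\le N(z)-Ms_0$ and $\|y\|\le3Ms_0$. Therefore

$$F_z(N(z)-Ms_0)\ge v(Ms_0)^dg(3Ms_0),$$

and $\mathcal A^c$ is negligible by (3).

On $\mathcal A$ we have $Ms_0\le N(z)-\rho\le MS$, so $S\ge s_0$. Since $W(z)\ge k$, we also have on $\mathcal A$

$$\Delta\le-\min(k,\ln\eta^\star)=-k+(k-\ln\eta^\star)^+.$$

The event $\mathcal A$ depends only on the $Y^\ell$. Lemma 2.1(a) thus gives, for large $\lambda$,

$$E_z[\Delta]\le-k/2,\qquad z\notin G.\tag{5}$$

*Recurrence.* Let $z$ range over a compact set. Given $\eta^1\in[t_1,t_2]$, the vector $z/\eta^1+\xi^1$ has a density bounded below on the unit ball. When it falls there, the first offspring wins as soon as all the others satisfy $\|Y^\ell\|>\|z\|+Mt_2$. For fixed $\lambda$, the probability of this is bounded below. So the chain is irreducible and compact sets are small.

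Foster's criterion states that positive Harris recurrence follows from a nonnegative finite function with drift at most $-c$ outside a small set, if the function and its drift are bounded above on that set [8, Theorem 11.3.4]. It applies to $W$.

*The rate.* The chain formed by $Z_n$ and the mutations of generation $n$ is also positive Harris-recurrent. It therefore obeys the law of large numbers from every initial state [8, Theorem 17.1.7]. This gives $n^{-1}\ln\sigma_n\to\kappa_\lambda$. As $\Delta^+$ is integrable, it also gives $W(Z_n)/n\to E[\Delta]\in[-\infty,\infty)$. The chain visits $G$ infinitely often, so

$$E[\Delta]=0\qquad\text{and}\qquad W(Z_n)/n\to0.$$

Lemma 2.1(c) and the Borel–Cantelli lemma give $n^{-1}\ln^-\|Z_n\|\to0$. The first assertion follows.

*The estimates.* By (5), $0=E[\Delta]\le\varepsilon_\lambda-\frac k2P(Z\notin G)$, which is the first part of (4). By stationarity,

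$$E[W(Z);Z\in G]\le E[\min(W(Z'),\ln R)]\le C\varepsilon_\lambda .$$

Thus $|E[\Delta;Z\in G]|\le C\varepsilon_\lambda$. Since $\kappa_\lambda=E[\ln\eta^\star+\Delta]$, it remains to prove that $-CL\le E_z[D]\le C$ for $z\notin G$, where

$$D=\ln\eta^\star+\Delta=\ln\frac{\max(\rho,\eta^\star)}{N(z)}.$$

The lower bound follows by integrating Lemma 2.1(c). For the upper bound, put $\bar S=\max(S,t_0)$ and write

$$D\le\ln^+\frac{\rho}{N(z)}+\ln^+\frac{\bar S}{N(z)}+\ln^+\frac{\eta^\star}{\bar S}.$$

The first two terms have bounded means by (1). Given $S$, the third either vanishes or has mean at most

$$e^{1/2}\,\frac{\int_{t>\bar S}\ln(t/\bar S)\,t^{-d}\,\nu(dt)}{\int_{t>\bar S}t^{-d}\,\nu(dt)}.$$

By (H), this ratio is the mean of a density on $(0,\infty)$ proportional to $e^{-dx}$ times a nonincreasing function of $x$. It is therefore at most $1/d$. □

## 4. Saturation of the convergence rate

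**Theorem 4.1.** *Assume (H) and (S). Then, whatever the function $N$,*

$$\lim_{\lambda\to\infty}\kappa_\lambda=\frac{E[\eta^{-d}\ln\eta]}{E[\eta^{-d}]}.$$

*If $E[\eta^{-d}\ln\eta]<0$, the strategy converges linearly for all large $\lambda$. Otherwise it diverges linearly for all $\lambda\ge\lambda_0$.*

**Proof.** Fix $\delta\in(0,1]$. For $z\in G$, we have $F_z(\delta)\ge v\delta^dg(R+1)$, so $\{\rho>\delta\}$ is negligible. Both $W(Z')$ and $|\ln\eta^\star|$ are at most $\ln R+H^\star$. On the complementary event, $N(Z')\le\delta/\eta^\star$. Lemma 2.1(a,b) now gives

$$\limsup_{\lambda\to\infty}\varepsilon_\lambda\le\int\ln^+(\delta/t)\,Q_0(dt).$$

Letting $\delta\to0$ shows that $\varepsilon_\lambda\to0$. Hence $P(Z\in G)\to1$ and $\rho\to0$ in probability.

Since $\eta^\star$ stochastically dominates $Q_0$, it follows that $Z'\to0$ in probability. The same holds for $Z$ by stationarity, and for $S$ by (1). Bounded convergence yields

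$$E[\ln\eta^\star;Z\in G]=E[m(S);Z\in G,\ \rho\le1]+o(1)\to m(0).$$

By (4), $\limsup\kappa_\lambda\le m(0)$.

Conversely, $\kappa_\lambda=E[m(S)]\ge m(0)$, with strict inequality unless $\eta$ is constant. A constant factor exceeds 1 by (H), and then $m(0)>0$. This proves all the assertions. □

**Comments.** The lognormal rule has limiting rate exactly $-d\tau^2$, for every $\tau>0$ and every condition number.

For the factor of [4], uniform on $\{1/2,2\}$, the limit is $-\ln2\cdot\tanh(d\ln2)$. In one dimension, replacing Bernoulli by Gaussian mutations thus changes the rate from $-\ln2$ to $-\frac35\ln2$.

For large populations, the sign of $E[\eta^{-d}\ln\eta]$ is the criterion that replaces the first moment. In particular, the argument of [4, Section 4] that $\lambda=\infty$ forces convergence does not extend to large finite $\lambda$.

## 5. A phase transition under Gamma self-adaptation

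If $\eta$ has a Gamma law of shape $\alpha>d$ and scale $\beta$, then $Q_0$ is a Gamma law of shape $\alpha-d$. Theorem 4.1 gives $\kappa_\lambda\to\ln\beta+\psi(\alpha-d)$, where $\psi=\Gamma'/\Gamma$. For $\alpha\le d$, condition (S) fails. We treat this case within a wider family, assuming (H) and the following throughout the section.

**(P)** Near zero, $\eta$ has density $t^{\alpha-1}\Lambda(t)$, where $\Lambda(t)\sim c_0(\ln1/t)^{\gamma-1}$ as $t\to0$ and $c_0>0$. Either $0\le\alpha<d$, or $\alpha=d$ and $\gamma>0$.

Gamma laws correspond to $\gamma=1$ and $c_0=\beta^{-\alpha}/\Gamma(\alpha)$. Let $B=1$ if $\alpha<d$, and let $B$ have law $\mathrm{Beta}(\gamma,1)$ if $\alpha=d$.

**Lemma 5.1.** *(a) If $\alpha<d$, then $g(s)\sim c_1s^{\alpha-d}(\ln1/s)^{\gamma-1}$ as $s\to0$, where*

$$v_0c_1=\frac{c_0\,2^{-\alpha/2}\,\Gamma((d-\alpha)/2)}{d\,\Gamma(d/2)}.$$

*Under $Q_s$, the variable $\ln(s/t)$ converges in law, with all its moments, to $\ln\chi$. Here $\chi^2$ is chi-square with $d-\alpha$ degrees of freedom.*

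*(b) If $\alpha=d$, then $g(s)\sim c(\ln1/s)^\gamma$.*

*(c) In both cases, $\ln t/\ln s$ converges in law to $B$ under $Q_s$ as $s\to0$. Also, $\int(s/t)\,Q_s(dt)$ is bounded for $0<s\le2R$.*

**Proof.** Choose $t_*<1/e$ such that $\Lambda(t)$ is comparable to $(\ln1/t)^{\gamma-1}$ on $(0,t_*)$. The range $t\ge t_*$ contributes $O(|\ln s|^j)$ to $g(s)\int|\ln(s/t)|^jQ_s(dt)$. This is of lower order for all $j$ in case (a), and for $j=0$ in case (b).

In case (a), the substitution $x=s/t$ turns the remaining part of $(2\pi)^{d/2}g(s)$ into

$$s^{\alpha-d}\int_{s/t_*}^\infty x^{d-\alpha-1}e^{-x^2/2}\Lambda(s/x)\,dx .$$

The ratio $\Lambda(s/x)/\Lambda(s)$ tends to 1 and is at most $C(1+|\ln x|)^{|\gamma-1|}$. Dominated convergence proves (a).

In case (b), put $l=\ln1/s$ and $t=s^b$. The remaining part becomes

$$l^\gamma\int_{b>(\ln1/t_*)/l}l^{1-\gamma}\Lambda(s^b)\exp\big(-\tfrac12e^{2l(b-1)}\big)\,db .$$

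The integrand tends to $c_0b^{\gamma-1}\mathbf 1_{b<1}$ almost everywhere. For $l\ge1$, it is dominated by $Cb^{\gamma-1}\exp(-\frac12e^{2(b-1)})$. This proves (b) and, with (a), the first part of (c).

Finally, $xe^{-x^2/2}\le Ce^{-x^2/8}$ gives $\int(s/t)Q_s(dt)\le Cg(s/2)/g(s)$. This is bounded by (a), (b) and continuity. □

**Lemma 5.2.** *We have $\varepsilon_\lambda\to0$. If $\alpha<d$, then $\varepsilon_\lambda=O(\lambda^{-c})$.*

**Proof.** Take $A=3/d$ if $\alpha=0$, any $A\in(1/d,1/\alpha)$ if $0<\alpha<d$, and $A=1/(2d)$ if $\alpha=d$. Choose $\theta>0$ with $\alpha A+(d+2)\theta<1$.

Suppose first that $z\in G$ and $\|z\|\ge\lambda^{-A}$. By (2) and Lemma 5.1,

$$F_z(\lambda^{-\theta}\|z\|)\ge\lambda^{-d\theta-\alpha A-o(1)}\ge\lambda^{\theta-1}.$$

When $\rho\le\lambda^{-\theta}\|z\|$, inequality (1) gives $N(Z')\le2\lambda^{-\theta}S/\eta^\star$. Using (3) and Lemma 5.1(c), we obtain for these $z$:

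$$\{\rho>\lambda^{-\theta}\|z\|\}\ \text{is negligible},\qquad E_z\big[N(Z');\rho\le\lambda^{-\theta}\|z\|\big]\le C\lambda^{-\theta}.\tag{6}$$

These states contribute $O(\lambda^{-\theta})$ to $\varepsilon_\lambda$. It remains to consider $\|z\|<\lambda^{-A}$.

Let $\alpha<d$. Lemma 2.1(c) and stationarity give

$$P(\|Z\|<\lambda^{-A})\le C\lambda^{1-dA}.\tag{7}$$

For $z\in G$, we have $W(Z')\le\ln(R+N(Y^1))+\max_\ell\ln^-\eta^\ell$. The mean of this bound is always $O(\lambda)$. It is $O(L)$ when $\alpha>0$, since $E[\eta^{-\alpha/2}]<\infty$. In both cases, its product with (7) is $O(\lambda^{-c})$.

Let $\alpha=d$, and put $\delta=(\lambda L^{\gamma-1/2})^{-1/d}$. We have

$$W(Z')\le\ln^+(\rho/\delta)+\sum_\ell\ln^+(\delta/\eta^\ell).$$

The sum has mean

$$\lambda\int_0^\delta P(\eta\le t)\,\frac{dt}t=O(\lambda\delta^dL^{\gamma-1})=O(L^{-1/2}).$$

For $\delta\le r\le\lambda^{-A}$, inequality (2) gives $\lambda F_z(r)\ge cL^{1/2}(r/\delta)^d$. In particular $\{\rho>\lambda^{-A}\}$ is negligible, and on this event we use $\ln^+(\rho/\delta)\le CL+H^\star$. Therefore, uniformly in $z$,

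$$E_z[\ln^+(\rho/\delta)]\le\int_1^\infty e^{-cL^{1/2}x^d}\,\frac{dx}x+o(1)\to0.\qquad□$$

The next theorem describes both the rate and the stationary distribution. Put

$$U_\lambda=-\frac{\ln\|Z\|}{\ln\lambda}.$$

**Theorem 5.1.** *Assume (H) and (P), and let $\lambda\to\infty$.*

*(a) If $\alpha<d$, then $U_\lambda\to1/(d+\alpha)$ in probability, and*

$$\kappa_\lambda\sim-\frac{\ln\lambda}{d+\alpha}.$$

*(b) If $\alpha=d$, then $d\cdot U_\lambda$ converges in law to $\mathrm{Beta}(\gamma+1,\gamma)$, and*

$$\kappa_\lambda\sim-\frac{\gamma}{2\gamma+1}\,\frac{\ln\lambda}d.$$

**Proof.** *One step.* Take any states $z_\lambda\in G$ with $-\ln\|z_\lambda\|/L\to u\in[0,1/d]$. Put $w=(1+(d-\alpha)u)/d$, so that $w\ge u$. We claim that, in $P_{z_\lambda}$-probability,

$$-\frac{\ln\rho}L\to w,\qquad-\frac{\ln S}L\to u.\tag{8}$$

Suppose that $w>u$. For each $x>u$, inequality (2) and Lemma 5.1 give $\lambda F_{z_\lambda}(\lambda^{-x})=\lambda^{d(w-x)+o(1)}$. Taking $x$ on either side of $w$ proves the first limit. The second follows from (1).

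Otherwise $\alpha=d$ and $u=w=1/d$. Fix a small $\varepsilon>0$. Since $F_{z_\lambda}(r)\ge cr^d$ for $r\le1$, both $\rho$ and $S$ are at most $\lambda^{-1/d+\varepsilon}$ with probability tending to 1. Since $g$ is decreasing and $v\le v_0$, we also have

$$F_{z_\lambda}(r)\le P(\|Y\|\le r)=O(r^d|\ln r|^\gamma).$$

A union bound shows that both $\rho$ and $S$ exceed $\lambda^{-1/d-\varepsilon}$ with probability tending to 1. This proves (8).

Lemmas 2.1(a) and 5.1(c) now show that $-\ln\eta^\star/L$ converges in law to $Bu$. For $u=0$, this uses the tightness of $\ln t/(1+|\ln s|)$ under the laws $Q_s$, $0<s\le2R$. As $N(Z')=\rho/\eta^\star$, the variable $-\ln\|Z'\|/L$ converges in law to $w-Bu$.

*Stationarity.* By (4), Lemma 5.2 and Lemma 2.1(c), we have $P(Z\in G)\to1$, the laws of $U_\lambda$ are tight, and any limit $U$ takes values in $[0,1/d]$. The one-step limits hold along every sequence $z_\lambda$ as above, so they can be integrated. Along a subsequence on which $U_\lambda\to U$ in law, we obtain

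$$-\frac{\ln\eta^\star}L\to BU\ \text{ in law},\qquad U\overset{\rm law}=\frac1d+\Big(1-\frac\alpha d-B\Big)U,\tag{9}$$

with $B$ independent of $U$.

Since $E|1-\alpha/d-B|<1$, the right-hand side of the last equation defines a strict contraction for the Wasserstein distance $\mathcal W_1$. There is thus at most one bounded solution.

For $\alpha<d$, it is $U=1/(d+\alpha)$. For $\alpha=d$, recall that the product of independent $\mathrm{Beta}(\gamma,1)$ and $\mathrm{Beta}(\gamma+1,\gamma)$ variables has law $\mathrm{Beta}(\gamma,\gamma+1)$. One minus this product has law $\mathrm{Beta}(\gamma+1,\gamma)$, which is therefore the law of $d\cdot U$. Accordingly, $E[BU]$ equals $1/(d+\alpha)$ in the first case and $\gamma/(d(2\gamma+1))$ in the second.

*Expectations.* On $\{Z\in G\}$,

$$|\ln\eta^\star|\le\ln(R+N(Y^1))+W(Z')+V,\qquad V=\ln^-\rho+\ln^-N(Z').\tag{10}$$

Lemma 2.1(c) applies to $\|Z'\|$, to $\|Z+Y^\star\|/\|Z\|$ and, by stationarity, to $\|Z\|$. It gives $E[V^2]=O(L^2)$. Together with $\varepsilon_\lambda\to0$, this makes $\mathbf 1_{Z\in G}\ln\eta^\star/L$ uniformly integrable. By (4) and (9), $\kappa_\lambda/L\to-E[BU]$. □

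The objective function is absent from these first-order terms. To describe its effect, let

$$h(\omega)=\frac{v_0}v\,N(\omega)^{-d},\qquad J(N)=\int h\ln h\;d\omega,$$

where $d\omega$ is the uniform probability on the unit sphere. The function $h$ is the density of the direction of a uniform point of $\{N\le1\}$. Thus $J(N)\ge0$, with equality only for spherical problems.

**Theorem 5.2.** *Assume (H) and (P) with $\alpha<d$. Then*

$$(d+\alpha)\kappa_\lambda=-\ln\lambda-(\gamma-1)\ln\frac{\ln\lambda}{d+\alpha}+K+J(N)+o(1),$$

*where*

$$K=\psi(1)-\frac\alpha2\,\psi\Big(\frac{d-\alpha}2\Big)-\ln\frac{c_0\,\Gamma((d-\alpha)/2)}{d\,\Gamma(d/2)}.$$

**Proof.** With $A$ and $\theta$ as in Lemma 5.2, set $T=\{z:\lambda^{-A}\le\|z\|\le\lambda^{-\theta/2}\}$ and

$$\mathcal E_0=\{Z\in T,\ \rho\le\lambda^{-\theta}\|Z\|\},\qquad\mathcal E=\mathcal E_0\cap\{Z'\in T\}.$$

By (4), (6), (7) and Markov's inequality, $P(Z'\notin T)=O(\lambda^{-c})$. Stationarity and (6) then give $P(\mathcal E^c)=O(\lambda^{-c})$. From (4), (10), Lemma 5.2 and the Cauchy–Schwarz inequality, we deduce

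$$\kappa_\lambda=E[\ln\eta^\star;\mathcal E]+o(1).$$

Introduce

$$\zeta_1=\ln(\lambda F_Z(\rho)),\qquad\zeta_2=\ln\frac S{\eta^\star},\qquad\zeta_3=\ln\frac{N(Z')}{\|Z'\|}.$$

By (1), (2) and Lemma 5.1(a), uniformly on $\mathcal E$,

$$S\sim\|Z\|,\qquad F_Z(\rho)\sim vc_1\rho^d\|Z\|^{\alpha-d}(LU_\lambda)^{\gamma-1}.$$

Take logarithms, and substitute $\ln\rho=\ln\eta^\star+\ln\|Z'\|+\zeta_3$ and $\alpha\ln\|Z\|=\alpha(\ln\eta^\star+\zeta_2)+o(1)$. This gives

$$(d+\alpha)\ln\eta^\star=-L-\ln(vc_1)-(\gamma-1)\ln(LU_\lambda)+\zeta_1-\alpha\zeta_2-d\,\zeta_3-d\ln\frac{\|Z'\|}{\|Z\|}+o(1).\tag{11}$$

We integrate each term over $\mathcal E$.

Let $\phi(z)$ be $\ln\|z\|$ truncated to $[-AL,0]$. Stationarity gives $E[\phi(Z')-\phi(Z)]=0$, so the last logarithm in (11) contributes $O(L\lambda^{-c})$.

On $\mathcal E$ we have $U_\lambda\in[\theta/2,A]$. Theorem 5.1 therefore gives $E[\ln(LU_\lambda);\mathcal E]=\ln(L/(d+\alpha))+o(1)$.

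The variable $F_Z(\rho)$ is the minimum of $\lambda$ independent uniform variables. Hence $\zeta_1$ has bounded variance and mean $L+\psi(1)-\psi(\lambda+1)$, so that $E[\zeta_1;\mathcal E]\to\psi(1)$.

The event $\mathcal E_0$ depends only on $Z$ and the $Y^\ell$, and $S\to0$ uniformly on it. By Lemmas 2.1(a) and 5.1(a), $E[\zeta_2^2;\mathcal E_0]$ is bounded and

$$E[\zeta_2;\mathcal E]\to E[\ln\chi]=\tfrac12\big(\ln2+\psi((d-\alpha)/2)\big).$$

Finally, $\zeta_3$ is a bounded function of the direction of $x=Z+Y^\star$. Given $Z=z\in T$, this vector has density

$$\lambda\,g(\|x-z\|)\,\big(1-F_z(N(x))\big)^{\lambda-1}.$$

On $\{N(x)\le\lambda^{-\theta}\|z\|\}$, this is a function of $N(x)$ alone, up to a uniform factor $1+o(1)$. The law of the direction therefore converges in total variation to $h(\omega)\,d\omega$. It follows that

$$d\,E[\zeta_3;\mathcal E]\to d\int h\ln N\,d\omega=\ln(v_0/v)-J(N).$$

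Inserting these limits and the value of $v_0c_1$ in (11) proves the theorem. □

**Comments.** For the Gamma law of shape $\alpha$ and scale $\beta$, we have obtained

$$\kappa_\lambda=\begin{cases}\ln\beta+\psi(\alpha-d)+o(1)&\text{if }\alpha>d,\\[4pt]-(1+o(1))\,\dfrac{\ln\lambda}{3d}&\text{if }\alpha=d,\\[8pt]-\dfrac{\ln\lambda-K-J(N)}{d+\alpha}+o(1)&\text{if }\alpha<d.\end{cases}$$

The coefficient of $-\ln\lambda$ is discontinuous on both sides of $\alpha=d$. It tends to $1/(2d)$ from the left, equals $1/(3d)$ at $d$, and vanishes on the right.

The two one-dimensional Gamma laws simulated in [4] have the same mean but belong to different phases. For $(\alpha,\beta)=(10,0.06)$, the rate tends to about $-0.67$. The law $(1,0.6)$ is exactly critical. Its normalized state wanders even on the logarithmic scale: $|Z|=\lambda^{-U_\lambda}$, where $U_\lambda$ has limiting density $2u$ on $[0,1]$.

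The case $\alpha=0$ attains the bound of [5,11] to first order. For example, if $\ln\eta$ has density $(1+|x|)^{-3}$ on $\mathbb R$, then $\gamma=-2$ and

$$\kappa_\lambda=-\frac{\ln\lambda-3\ln\ln\lambda}d+O(1).$$

It was observed numerically in [4], for an adaptive strategy, that asymmetry slows convergence. Theorem 5.2 proves such a statement for self-adaptation with $\alpha<d$. Every nonspherical $N$ is slower than the sphere for large $\lambda$, and the loss tends to $J(N)/(d+\alpha)$.

## 6. Discussion

The benefit of a large population is governed by the law of $\eta$ near zero. A very short step can come from a small factor $\eta$ or from a short Gaussian vector $\xi$. For Gamma laws, these have probabilities of order $s^\alpha$ and $s^d$ at length $s$, and only the factor is inherited. When $\alpha>d$, as with the lognormal rule, short steps are mostly due to $\xi$, and the rate saturates. When $\alpha<d$, they are mostly due to $\eta$, and the speed-up is logarithmic. A change in the law of $\eta$ is thus enough to reach the optimal speed-up, without the $\lambda$-dependent corrections proposed in [10].

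Theorem 2.1 holds for every population size. The other results concern large $\lambda$, with $d$, $N$ and the law of $\eta$ fixed, and we have not estimated how large $\lambda$ must be. The critical laws with $-1\le\gamma\le0$ satisfy neither (S) nor (P) and were not treated. It also remains to describe the window in which $\alpha-d$ tends to zero as $\lambda$ grows.
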